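\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,stmaryrd,booktabs,enumerate}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\nm}{\mathrel{|\mkern-8.5mu\sim}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\nmW}{\nm_{\W}}
\newcommand{\Val}{\mathbb{A}_N}
\newcommand{\Lg}{\mathsf{L}}
\newcommand{\TPL}{\mathsf{TPL}}
\newcommand{\PDL}{\mathsf{PDL}}
\newcommand{\PIND}{\mathsf{PInd}}
\newcommand{\PINC}{\mathsf{PInc}}
\newcommand{\coNP}{\mathsf{coNP}}
\newcommand{\SysP}{\textnormal{\textsc{SysP}}}
\newcommand{\md}[1]{\llbracket #1\rrbracket}
\newcommand{\dep}[1]{{=}(#1)}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
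\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\ucl}{ucl}
\DeclareMathOperator{\Min}{Min}
\newcommand{\Par}[1]{\par\smallskip\noindent\textbf{#1}}

\title{On System~P for Preferential Team Logics:\\
A Characterisation and a Complexity Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sauerwald, Meier and Kontinen characterised the preferential models of propositional dependence logic that satisfy System~P, and left the case of team-based propositional logic open.
We give a characterisation for every propositional team logic over finitely many variables that contains the classical formulas, is closed under conjunction and split disjunction, and has the empty team property.
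This settles the open case and also covers inclusion logic and independence logic.
We determine exactly for which of these logics each of the two earlier conditions remains correct.
Finally, we prove a dichotomy for logics closed under substitution of literals.
On models whose teams have at most $k$ elements, for any fixed $k\geq2$, System~P is a first-order property if the logic can express constancy.
Otherwise it is $\coNP$-complete and not first-order definable.
\end{abstract}

\section{Introduction}

A preferential model in the sense of Kraus, Lehmann and Magidor (1990), KLM for short, orders interpretations by how normal they are.
It supports the inference $\varphi\nm\psi$ when the most normal models of $\varphi$ satisfy $\psi$.
Over classical logic, every such model obeys the postulates of System~P.
In team semantics (V\"a\"an\"anen 2007), the interpretations are sets of valuations, called teams, and a team satisfies a disjunction if it splits into a part for each disjunct.
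A model of $\varphi\lor\psi$ may then satisfy neither $\varphi$ nor $\psi$.
As a result, the postulate (Or) of System~P, which licenses reasoning by cases, can fail.

Sauerwald, Meier and Kontinen (2025), SMK for short, determined when this happens in propositional dependence logic ($\PDL$).
Their main theorem says that System~P is equivalent to each of two conditions.
Condition \eqref{eq:tri} asks that every team with at least two elements has a proper subteam preferred to it.
Condition \eqref{eq:star} asks that every preferred model of a disjunction is a preferred model of a disjunct.
SMK also show that neither condition is necessary in propositional logic with team semantics ($\TPL$), and they leave a characterisation for $\TPL$ open.
They name inclusion logic as a subject for future work.

In this paper, we extend their theorem to all team logics.
By a \emph{team logic} we always mean an extension of $\TPL$ over finitely many variables that is closed under $\land$ and $\lor$ and has the empty team property.

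\Par{Motivation.}
One preference order on teams can be queried in many languages, and whether reasoning by cases is safe depends on the language.
Take two valuations $u\neq v$ and consider the formula describing the subteams of $\{u,v\}$ as a disjunction of two cases, one for $u$ and one for $v$.
If $\{u,v\}$ is a preferred model of this formula, two things can go wrong.
First, the language may express a property that $\{u\}$ and $\{v\}$ have but their union lacks.
Second, $\{u\}$ may fail to be a preferred model of its own case.
In $\PDL$ the first failure always occurs, so it hides the second.
In $\TPL$ and inclusion logic only the second is possible.
We formulate one condition against each kind of failure and prove that together they are exactly what System~P requires.

\Par{Earlier Work.}
The theorem of SMK first appeared in a paper by Sauerwald and Kontinen (2024), who also prove that \eqref{eq:star} is sufficient for System~P in $\TPL$ and inclusion logic.
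Kontinen, Meier and Sauerwald (2026) prove representation theorems for the weaker System~C over $\PDL$ and $\TPL$.
We know of no earlier necessary and sufficient condition on models for a team logic inequivalent to $\PDL$.
We use two familiar ideas from classical non-monotonic logic.
One is the link between (Or) and the property $\alpha$ of choice functions (Sen 1971; Lehmann 2001).
The other is a one-sided form of (Or), called $(\mu wOR)$ by Gabbay and Schlechta (2009).
For choice from an ordered list of sets, property $\alpha$ is known as substitutability and can be tested in polynomial time (Hatfield, Immorlica and Kominers 2012); Aziz, Brill and Harrenstein (2013) treat a version with ties.
Our lower bounds concern partial orders.

\Par{Contributions.}
Table~\ref{tab} lists the results, where $\PIND$ and $\PINC$ denote propositional independence and inclusion logic.
\begin{itemize}
\item{[\emph{System~P in Team Logics.}]}
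For every team logic $\Lg$, a preferential model satisfies System~P if and only if it has a splitting property \eqref{eq:triL} and a replacement property \eqref{eq:diaL}.
For $\TPL$, this reduces to a condition \eqref{eq:dia} on deleting a single valuation, which answers the question of SMK.
\item{[\emph{Scope of the Earlier Conditions.}]}
Condition \eqref{eq:star} characterises System~P exactly for the team logics that extend $\PDL$.
We also determine the team logics for which \eqref{eq:tri} does.
They include $\PIND$, but not all extensions of $\PDL$.
\item{[\emph{Complexity of System~P.}]}
For logics closed under substitution of literals, and teams of size at most a fixed $k\geq2$, System~P is first-order definable if the logic extends $\PDL$.
In all other cases it is $\coNP$-complete, and no first-order condition such as \eqref{eq:tri} characterises it.
The last statement needs no complexity assumption.
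\end{itemize}

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
\textbf{Team logic} & \textbf{System~P holds iff} & \textbf{Deciding System~P} & \textbf{Result}\\\midrule
$\PDL$ & \eqref{eq:tri} & first-order & SMK\\\midrule
arbitrary & \eqref{eq:triL} and \eqref{eq:diaL} & dichotomy$^\dagger$ & Thms.~\ref{thm:main}, \ref{thm:dich}\\
extending $\PDL$ & \eqref{eq:triL} & first-order$^\dagger$ & Thms.~\ref{thm:star}, \ref{thm:dich}\\
downward closed & \eqref{eq:trif} and \eqref{eq:dia} & dichotomy$^\dagger$ & Thms.~\ref{thm:single}, \ref{thm:dich}\\
$\PIND$ & \eqref{eq:tri} & first-order & Cor.~\ref{cor:ind}\\
$\TPL$ & \eqref{eq:dia} & $\coNP$-complete & Cor.~\ref{cor:tpl}, Thm.~\ref{thm:concrete}\\
$\PINC$ & \eqref{eq:diaL} & $\coNP$-complete & Thms.~\ref{thm:inc}, \ref{thm:concrete}\\
\bottomrule
\end{tabular}
\caption{Summary of results. Entries marked $\dagger$ are for logics closed under substitution of literals and teams of size at most a fixed $k\geq 2$.}
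\label{tab}
\end{table}

Sections~\ref{sec:prelim} and~\ref{sec:pref} fix notation.
Section~\ref{sec:main} proves the characterisation.
Sections~\ref{sec:pdl} and~\ref{sec:tpl} specialise it, and Section~\ref{sec:compl} treats complexity.

\section{Preliminaries}\label{sec:prelim}

\Par{Team Semantics.}
Let $N$ be a finite non-empty set of variables and $\Val$ the set of valuations $N\to\{0,1\}$.
A \emph{team} is a subset of $\Val$, and a \emph{family} is a set of teams.
For families $\cA$ and $\cB$, put
\[\cA\lor\cB=\{Y\cup Z\mid Y\in\cA,\ Z\in\cB\}.\]
We write $\md\varphi$ for the family of teams satisfying $\varphi$.
The formulas of $\TPL$ are built from literals, $\bot$ and $\top$ with $\land$ and $\lor$.
A team satisfies a literal if all its members do.
Every team satisfies $\top$, only $\emptyset$ satisfies $\bot$, and
\begin{equation}\label{eq:sem}
\md{\varphi\land\psi}=\md\varphi\cap\md\psi,\qquad \md{\varphi\lor\psi}=\md\varphi\lor\md\psi .
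\end{equation}
We write $\varphi\models\psi$ for $\md\varphi\subseteq\md\psi$, and $\varphi\equiv\psi$ for $\md\varphi=\md\psi$.
The formulas of $\TPL$ define exactly the power sets $\cP(X)$ of teams $X$.

\begin{definition}
A \emph{team logic} $\Lg$ over $N$ is a set of formulas, each with a family $\md\varphi$ containing $\emptyset$, that includes $\TPL$ and is closed under $\land$ and $\lor$ as interpreted in~\eqref{eq:sem}.
A family is \emph{definable} if it equals $\md\varphi$ for some $\varphi\in\Lg$.
\end{definition}

Since definable families contain $\emptyset$, they satisfy $\cA\cup\cB\subseteq\cA\lor\cB$.
A logic is \emph{downward closed} or \emph{union closed} if all its definable families are closed under subteams or under unions, respectively.
It is \emph{singleton closed} if $v\in X\in\md\varphi$ always implies $\{v\}\in\md\varphi$.

\Par{Dependence, Independence and Inclusion.}
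The logics $\PDL$, $\PIND$ and $\PINC$ extend $\TPL$ by the following atoms, respectively.
\begin{itemize}
\item $X\models\dep{\vec a,b}$ if any two members of $X$ that agree on $\vec a$ agree on $b$.
For empty $\vec a$ this is the \emph{constancy atom} $\dep b$.
\item $X\models\vec b\perp_{\vec a}\vec c$ if for all $v,v'\in X$ that agree on $\vec a$, some member of $X$ agrees with $v$ on $\vec a\vec b$ and with $v'$ on $\vec c$.
\item $X\models\vec a\subseteq\vec b$ if for every $v\in X$ there is $v'\in X$ with $v(\vec a)=v'(\vec b)$.
Here $\top$ and $\bot$ may occur as arguments.
\end{itemize}
Among the families containing $\emptyset$, $\PDL$ defines exactly the downward closed ones (Yang and V\"a\"an\"anen 2016), and $\PINC$ exactly the union closed ones (Yang 2022).
The logic $\PIND$ expresses $\dep p$ by $p\perp p$.
It is singleton closed, because independence atoms hold in all singletons and $\land$ and $\lor$ preserve singleton closure.

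\Par{Closures.}
Fix a team logic $\Lg$.
There are finitely many definable families, and they are closed under intersection.
So every family $\cY$ lies in a least definable family $\cl(\cY)$.
It consists of the teams that satisfy all formulas true throughout $\cY$.
We abbreviate $\cl(\{Y\})$ to $\cl(Y)$, $\cl(\cT\cup\{Y,Z\})$ to $\cl(\cT,Y,Z)$, and so on.
Note that $\cl(\cY)\subseteq\cP(\bigcup\cY)$.
Let $\ucl(\cY)$ be the family of all unions, including the empty one, of teams from $\bigcup_{Y\in\cY}\cl(Y)$.
We use the same abbreviations for $\ucl$.

\begin{example}\label{ex:ucl}
If $\Lg$ is singleton closed, then $\ucl(\cY)=\cP(\bigcup\cY)$.
In $\PINC$ we have $\cl(Y)=\{\emptyset,Y\}$, so $\ucl(\cY)$ consists of the unions of members of $\cY$.
\end{example}

\begin{lemma}\label{lem:ucl}
Let $\cY,\cZ$ be families and let $\cA$ be definable.
\begin{enumerate}[(a)]
\item $\ucl(\cY\cup\cZ)=\ucl(\cY)\lor\ucl(\cZ)$.
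\item The sequence $\cA_0=\cA$, $\cA_{i+1}=\cA_i\lor\cA_i$ reaches $\ucl(\cA)$ after finitely many steps.
\item $\ucl(\cY)$ is the least definable union closed family that includes $\cY$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) holds by definition.
For (b), we have $\cl(Y)\subseteq\cA$ for all $Y\in\cA$, so $\ucl(\cA)$ consists of the unions of members of $\cA$.
The family $\cA_i$ consists of the unions of at most $2^i$ members.
For (c), each $\ucl(Y)=\ucl(\cl(Y))$ is definable by (b).
Hence $\ucl(\cY)$ is definable by (a), or by $\bot$ if $\cY$ is empty.
It is union closed and includes $\cY$.
Any other such family includes $\cl(Y)$ for all $Y\in\cY$, and therefore includes $\ucl(\cY)$.
\end{proof}

\section{Background on Preferential Models}\label{sec:pref}

Let $\prec$ be a strict partial order on a possibly infinite set $\cS$ of \emph{states}, and let $\ell$ assign to each state a team, its \emph{label}.
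Write $t\preceq s$ if $t\prec s$ or $t=s$.
For a family $\cA$, let $\Min(\cA)$ be the set of $\prec$-minimal elements of $\{s\mid\ell(s)\in\cA\}$, and let $\mu(\cA)$ be the family of their labels.

\begin{definition}[KLM, 1990]
The triple $\W=\langle\cS,\ell,\prec\rangle$ is a \emph{preferential model} for $\Lg$ if it is \emph{smooth}: whenever $\cA$ is definable and $\ell(s)\in\cA$, there is $t\in\Min(\cA)$ with $t\preceq s$.
We write $\varphi\nmW\psi$ if $\mu(\md\varphi)\subseteq\md\psi$.
\end{definition}

Smoothness is automatic for finite $\cS$.
We call $\W$ \emph{injective} if $\ell$ is injective.
\emph{System~P} consists of the rules
\begin{gather*}
\frac{}{\varphi\nm\varphi}\ \text{(Ref)}\qquad
\frac{\varphi\equiv\psi\quad\varphi\nm\gamma}{\psi\nm\gamma}\ \text{(LLE)}\qquad
\frac{\varphi\nm\psi\quad\psi\models\gamma}{\varphi\nm\gamma}\ \text{(RW)}\\[1ex]
\frac{\varphi\nm\psi\quad\varphi\land\psi\nm\gamma}{\varphi\nm\gamma}\ \text{(Cut)}\qquad
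\frac{\varphi\nm\psi\quad\varphi\nm\gamma}{\varphi\land\psi\nm\gamma}\ \text{(CM)}\qquad
\frac{\varphi\nm\gamma\quad\psi\nm\gamma}{\varphi\lor\psi\nm\gamma}\ \text{(Or)}.
\end{gather*}
The first five form \emph{System~C}.
We say that $\W$ satisfies a rule if $\nmW$ does so for all formulas of $\Lg$.
The next lemma is standard, and we use its first part without mention.

\begin{lemma}\label{lem:cum}
Let $\cA\subseteq\cB$ be definable.
If $s\in\Min(\cB)$ and $\ell(s)\in\cA$, then $s\in\Min(\cA)$.
If $\mu(\cB)\subseteq\cA$, then $\Min(\cA)=\Min(\cB)$.
\end{lemma}
\begin{proof}
The first claim is clear and gives one inclusion of the second.
If $s\in\Min(\cA)$, smoothness gives $t\preceq s$ in $\Min(\cB)$.
Then $\ell(t)\in\cA$, so $t=s$.
\end{proof}

The rules (Ref), (LLE) and (RW) hold in every preferential model by definition.
If $\varphi\nmW\psi$, then $\Min(\md{\varphi\land\psi})=\Min(\md\varphi)$ by Lemma~\ref{lem:cum}, which gives (Cut) and (CM).
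Thus \emph{$\W$ satisfies System~P if and only if it satisfies} (Or).
The two conditions of SMK are:
\begin{gather}
\text{if $|\ell(s)|>1$, then $\ell(t)\subsetneq\ell(s)$ for some $t\prec s$;}\tag{$\triangle$}\label{eq:tri}\\
\mu(\cA\lor\cB)\subseteq\mu(\cA)\cup\mu(\cB)\text{ for all definable $\cA,\cB$.}\tag{$\star$}\label{eq:star}
\end{gather}
Clearly, \eqref{eq:star} implies (Or) in every team logic.

\begin{proposition}[SMK, 2025]\label{prop:smk}
For preferential models for $\PDL$, System~P, \eqref{eq:tri} and \eqref{eq:star} are equivalent.
\end{proposition}

Our proofs do not use this result. It is a special case of Corollary~\ref{cor:ind}.

\section{On the Relationship of Preferential Team Logics to System~P}\label{sec:main}

Let $\W$ be a preferential model for a team logic $\Lg$.
A \emph{split} of a state $s$ is a pair $(Y,Z)$ of teams with $Y\cup Z=\ell(s)$.
It is \emph{proper} if $Y$ and $Z$ both differ from $\ell(s)$.
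We say that $\W$ has the \emph{splitting property} if, for every split $(Y,Z)$ of a state $s$,
\begin{equation}
\ell(t)\in\cl(Y,Z)\text{ for some }t\preceq s.\tag{$\triangle_{\Lg}$}\label{eq:triL}
\end{equation}
So if a label loses some property common to its two parts, a subteam that keeps all those properties is preferred to it.
We say that $\W$ has the \emph{replacement property} if, for every split $(Y,Z)$ of a state $s$ and every set $\cT$ of labels,
\begin{equation}
s\in\Min(\ucl(\cT,Y,Z))\ \Longrightarrow\ \ell(s)=Y'\cup Z\text{ for some }Y'\in\ucl\bigl(\mu(\ucl(\cT,Y))\bigr).\tag{$\Diamond_{\Lg}$}\label{eq:diaL}
\end{equation}
Here $\cT$ is a set of competing teams.
The part $Y$ of a preferred team must be replaceable by a team assembled from those that are preferred once the other part $Z$ is withdrawn.

\begin{theorem}\label{thm:main}
Let $\Lg$ be a team logic and $\W$ a preferential model for $\Lg$.
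Then $\W$ satisfies System~P if and only if it satisfies \eqref{eq:triL} and \eqref{eq:diaL}.
\end{theorem}

The two conditions involve $\Lg$ only through the closures of one or two subteams of a single label.
Thus the behaviour of $\Lg$ on all other teams is irrelevant to System~P.
This will give the upper bounds in Section~\ref{sec:compl}.

The proof rests on two lemmas.
The first shows that the splitting property lets us pass to union closed families.

\begin{lemma}\label{lem:split}
The following are equivalent:
\begin{enumerate}[(i)]
\item $\W$ satisfies \eqref{eq:triL}.
\item $\varphi\lor\varphi\nmW\varphi$ for all $\varphi\in\Lg$.
\item $\Min(\ucl(\cA))=\Min(\cA)$ for all definable $\cA$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i)$\Rightarrow$(ii).
Let $\cA=\md\varphi$ and $s\in\Min(\cA\lor\cA)$.
Take a split $(Y,Z)$ of $s$ with $Y,Z\in\cA$.
Some $t\preceq s$ has $\ell(t)\in\cl(Y,Z)\subseteq\cA\subseteq\cA\lor\cA$.
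Minimality forces $t=s$, so $\ell(s)\in\cA$.

(ii)$\Rightarrow$(iii).
By Lemma~\ref{lem:cum}, the sequence of Lemma~\ref{lem:ucl}(b) satisfies $\Min(\cA_i)=\Min(\cA_{i+1})$ for all $i$.

(iii)$\Rightarrow$(i).
Let $(Y,Z)$ be a split of $s$ and let $\cA=\cl(Y,Z)$.
As $\ell(s)\in\ucl(\cA)$, smoothness gives $t\preceq s$ in $\Min(\ucl(\cA))=\Min(\cA)$.
\end{proof}

The second lemma extends replacement from sets of labels to definable families.

\begin{lemma}\label{lem:replace}
Assume \eqref{eq:triL} and \eqref{eq:diaL}.
Let $\cA\subseteq\cK$ be definable, with $\cK$ union closed.
Let $(Y,Z)$ be a split of $s\in\Min(\cK)$ with $Y\in\cA$ and $Z\in\cK$.
Then $\ell(s)=Y'\cup Z$ for some $Y'\in\ucl(\mu(\cA))$.
\end{lemma}
\begin{proof}
Let $\cT$ be the set of all labels in $\ucl(\cA)$.
By Lemma~\ref{lem:ucl}(c), $\ell(s)\in\ucl(\cT,Y,Z)\subseteq\cK$, so the premise of \eqref{eq:diaL} holds.
Since $\cT\subseteq\ucl(\cT,Y)\subseteq\ucl(\cA)$, the last two families contain the same labels.
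Together with Lemma~\ref{lem:split}, this gives
\[\mu(\ucl(\cT,Y))=\mu(\ucl(\cA))=\mu(\cA).\]
The conclusion of \eqref{eq:diaL} is now the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume System~P.
Then (Ref) and (Or) give $\varphi\lor\varphi\nmW\varphi$, so \eqref{eq:triL} holds by Lemma~\ref{lem:split}.
For \eqref{eq:diaL}, put $\cA=\ucl(\cT,Y)$ and $\cB=\ucl(Z)$.
By Lemma~\ref{lem:ucl}(a), the premise says that $s\in\Min(\cA\lor\cB)$.
The definable family $\ucl(\mu(\cA))\lor\cB$ includes $\mu(\cA)$ and $\mu(\cB)$, so by (Or) it contains $\ell(s)$.
Thus $\ell(s)=Y'\cup Z'$ with $Y'\in\ucl(\mu(\cA))$ and $Z'\subseteq Z\subseteq\ell(s)$.
It follows that $\ell(s)=Y'\cup Z$.

Conversely, assume both properties, and let $\varphi\nmW\gamma$ and $\psi\nmW\gamma$.
Put
\[\cA=\md\varphi,\qquad\cB=\md\psi,\qquad\cK=\ucl(\cA\lor\cB),\qquad\cH=\cl(\mu(\cA)\cup\mu(\cB)).\]
Then $\cH\subseteq\md\gamma$, and $\cA$, $\cB$ and $\ucl(\cH)$ are included in $\cK$.
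Let $s\in\Min(\cA\lor\cB)$, and take a split $(Y,Z)$ of $s$ with $Y\in\cA$ and $Z\in\cB$.
By Lemma~\ref{lem:split}, $s\in\Min(\cK)$.
Lemma~\ref{lem:replace} gives $\ell(s)=Y'\cup Z$ with $Y'\in\ucl(\mu(\cA))\subseteq\cK$.
A second application, to $\cB$ and the split $(Z,Y')$, gives $\ell(s)=Z'\cup Y'$ with $Z'\in\ucl(\mu(\cB))$.
Hence $\ell(s)\in\ucl(\cH)\subseteq\cK$, and so $s\in\Min(\ucl(\cH))$.
By Lemma~\ref{lem:split} again, $\ell(s)\in\cH\subseteq\md\gamma$.
This proves $\varphi\lor\psi\nmW\gamma$.
\end{proof}

\section{Implications for Extensions of PDL}\label{sec:pdl}

We now determine how far Proposition~\ref{prop:smk} reaches.
We say that $\Lg$ \emph{extends} $\PDL$ if it meets the conditions of the next lemma.
The last step of its proof is the construction used for $\PDL$ by Yang and V\"a\"an\"anen (2016).

\begin{lemma}\label{lem:const}
For a team logic $\Lg$, the following are equivalent:
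\begin{enumerate}[(i)]
\item $\md{\dep p}$ is definable for every $p\in N$.
\item $\{u,v\}\notin\cl(\{u\},\{v\})$ for all valuations $u\neq v$.
\item Every non-empty downward closed family is definable.
\end{enumerate}
\end{lemma}
\begin{proof}
The implications (iii)$\Rightarrow$(i)$\Rightarrow$(ii) are clear.
Assume (ii).
For $u\neq v$, the family $\cl(\{u\},\{v\})\lor\cP(\Val\setminus\{u,v\})$ consists of the teams that do not include $\{u,v\}$.
Intersecting these families defines the family $\mathcal O$ of teams with at most one element.
For $X\neq\emptyset$, the disjunction of $\cP(\Val\setminus X)$ with $|X|-1$ copies of $\mathcal O$ is $\{V\mid X\not\subseteq V\}$.
A non-empty downward closed family is the intersection of these families over its non-members $X$.
\end{proof}

\begin{example}\label{ex:pair}
Suppose that $\Lg$ does not extend $\PDL$, and take $u\neq v$ with $\{u,v\}\in\cl(\{u\},\{v\})$.

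Let $\W_1$ have a single state, labelled $\{u,v\}$.
It satisfies \eqref{eq:triL} with $t=s$.
It violates \textup{(Or)} with $\gamma=\bot$, because $\cP(\{u\})$ and $\cP(\{v\})$ contain no label while their disjunction contains $\{u,v\}$.

Let $\W_3$ have three incomparable states, labelled $\{u\}$, $\{v\}$ and $\{u,v\}$.
It violates \eqref{eq:tri}, and it violates \eqref{eq:star} for $\cP(\{u\})$ and $\cP(\{v\})$.
Yet it satisfies \textup{(Or)}.
Indeed, let all labels satisfying $\varphi$ or $\psi$ satisfy $\gamma$.
The only other label that can satisfy $\varphi\lor\psi$ is $\{u,v\}$, split into its singletons.
Then both singletons satisfy $\gamma$, and hence so does $\{u,v\}$.
\end{example}

\begin{theorem}\label{thm:star}
For a team logic $\Lg$, the following are equivalent:
\begin{enumerate}[(i)]
\item $\Lg$ extends $\PDL$.
\item System~P and \eqref{eq:star} hold in the same preferential models for $\Lg$.
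\item System~P and \eqref{eq:triL} hold in the same preferential models for $\Lg$.
\end{enumerate}
\end{theorem}
\begin{proof}
If (i) fails, then $\W_3$ refutes (ii) and $\W_1$ refutes (iii).
Assume (i).
We know that \eqref{eq:star} implies System~P, which implies \eqref{eq:triL}.
So it suffices to derive \eqref{eq:star} from \eqref{eq:triL}.
Let $s\in\Min(\cA\lor\cB)$, with a split $(Y,Z)\in\cA\times\cB$.
Some $t\preceq s$ has $\ell(t)\in\cl(Y,Z)\subseteq\cA\lor\cB$, and minimality gives $t=s$.
By Lemma~\ref{lem:const}, $\cl(Y,Z)\subseteq\cP(Y)\cup\cP(Z)$.
Hence $\ell(s)$ equals $Y$ or $Z$, and $s$ lies in $\Min(\cA)$ or $\Min(\cB)$.
\end{proof}

\begin{theorem}\label{thm:tri}
System~P and \eqref{eq:tri} hold in the same preferential models for a team logic $\Lg$ if and only if $\Lg$ extends $\PDL$ and $\{v\}\in\cl(Y)$ whenever $v\in Y\subsetneq\Val$.
\end{theorem}
\begin{proof}
``$\Leftarrow$'':
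By Theorem~\ref{thm:star}, it suffices to show that \eqref{eq:triL} and \eqref{eq:tri} are equivalent.
Assume \eqref{eq:triL} and $|\ell(s)|>1$.
For a proper split $(Y,Z)$ of $s$, we obtain $t\preceq s$ with $\ell(t)\in\cP(Y)\cup\cP(Z)$.
Then $\ell(t)\subsetneq\ell(s)$, and so $t\prec s$.

Now assume \eqref{eq:tri}, and let $(Y,Z)$ be a split of $s$.
If it is not proper, take $t=s$.
Otherwise $Y,Z\neq\Val$.
Repeated use of \eqref{eq:tri} gives $t\preceq s$ with $\ell(t)\subseteq Y\cup Z$ and $|\ell(t)|\leq1$.
By assumption, $\ell(t)\in\cl(Y)\cup\cl(Z)\subseteq\cl(Y,Z)$.

``$\Rightarrow$'':
The model $\W_3$ shows that $\Lg$ must extend $\PDL$.
Suppose that $v\in Y$, $w\notin Y$ and $\{v\}\notin\cl(Y)$.
Consider the model with two states $t\prec s$, where $\ell(t)=\{v\}$ and $\ell(s)=Y\cup\{w\}$.
It satisfies \eqref{eq:tri}.
Neither $\cl(Y)$ nor $\cP(\{w\})$ contains a label, but their disjunction does.
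Both labels are non-empty, so (Or) fails with $\gamma=\bot$.
\end{proof}

\begin{corollary}\label{cor:ind}
System~P, \eqref{eq:tri} and \eqref{eq:star} are equivalent for every singleton closed team logic that extends $\PDL$, and in particular for $\PIND$.
\end{corollary}

\begin{example}
In the logic with both dependence and inclusion atoms, a proper split has
\[\cl(Y,Z)=\{\emptyset,Y,Z,Y\cup Z\}\cap(\cP(Y)\cup\cP(Z))=\{\emptyset,Y,Z\}.\]
So System~P holds if and only if, for every proper split $(Y,Z)$ of a state $s$, some $t\prec s$ is labelled $Y$, $Z$ or $\emptyset$.
For $|N|\geq2$, this is strictly stronger than \eqref{eq:tri}, by Theorem~\ref{thm:tri}.
\end{example}

\section{Implications for TPL and Inclusion Logic}\label{sec:tpl}

\Par{Singleton Closed Logics.}
For these logics, which include all downward closed ones, both conditions take a simpler form.
Call a team $X$ \emph{$\Lg$-flat} if $X\in\cl(\{\{v\}\mid v\in X\})$, that is, if $X$ satisfies every formula that holds in all its singleton subteams.
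The first condition is \eqref{eq:tri} restricted to the remaining teams:
\begin{equation}
\text{if $\ell(s)$ is not $\Lg$-flat, then $\ell(t)\subsetneq\ell(s)$ for some $t\prec s$.}\tag{$\triangle_{\mathrm f}$}\label{eq:trif}
\end{equation}
The second does not depend on $\Lg$.
It requires, for every team $A$ and every $s\in\Min(\cP(A))$:
\begin{equation}
\text{if $v,w\in\ell(s)$ and $v\neq w$, then $v\in\ell(t)$ for some $t\in\Min(\cP(A\setminus\{w\}))$.}\tag{$\Diamond$}\label{eq:dia}
\end{equation}
In words, when one member of a preferred team is ruled out, each other member still belongs to some preferred team.

\begin{theorem}\label{thm:single}
A preferential model for a singleton closed team logic satisfies System~P if and only if it satisfies \eqref{eq:trif} and \eqref{eq:dia}.
\end{theorem}
\begin{proof}
Recall that $\ucl(\cY)=\cP(\bigcup\cY)$.
For a team $A$, put $c(A)=\bigcup\mu(\cP(A))$.

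Assume System~P.
Given $s$, let $\cA=\cl(\{\{v\}\mid v\in\ell(s)\})$, so that $\ucl(\cA)=\cP(\ell(s))$.
Smoothness and Lemma~\ref{lem:split} give $t\preceq s$ with $\ell(t)\in\cA$.
If $\ell(s)$ is not $\Lg$-flat, then $\ell(t)\subsetneq\ell(s)$, which proves \eqref{eq:trif}.
For \eqref{eq:dia}, note that $\cP(A)=\cP(A\setminus\{w\})\lor\cP(\{w\})$.
The minimal labels of both disjuncts lie in $\cP(c(A\setminus\{w\})\cup\{w\})$.
By (Or), so does $\ell(s)$, and hence $v\in c(A\setminus\{w\})$.

Conversely, assume \eqref{eq:trif} and \eqref{eq:dia}, and let $(Y,Z)$ be a split of $s$.
Repeated use of \eqref{eq:trif} gives $t\preceq s$ whose label is an $\Lg$-flat subteam of $Y\cup Z$.
All singleton subteams of $\ell(t)$ lie in $\cl(Y,Z)$, hence so does $\ell(t)$.
This proves \eqref{eq:triL}.

Next, $c(A)\setminus\{w\}\subseteq c(A\setminus\{w\})$ for all $A$ and $w$.
Indeed, \eqref{eq:dia} covers the states in $\Min(\cP(A))$ whose label contains $w$, and the others remain minimal in $\cP(A\setminus\{w\})$.
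Deleting valuations one at a time yields
\begin{equation}
c(A)\cap B\subseteq c(B)\quad\text{for all }B\subseteq A.\tag{$\alpha$}\label{eq:alpha}
\end{equation}
Given $\cT$, put $B=Y\cup\bigcup\cT$ and $A=B\cup Z$.
The premise of \eqref{eq:diaL} says that $s\in\Min(\cP(A))$.
Then $Y\subseteq c(A)\cap B\subseteq c(B)$.
As $\ucl(\mu(\ucl(\cT,Y)))=\cP(c(B))$, we may take $Y'=Y$.
Theorem~\ref{thm:main} now gives System~P.
\end{proof}

In $\PDL$, the flat teams are those with at most one element, so \eqref{eq:trif} is \eqref{eq:tri} and makes \eqref{eq:dia} vacuous.
In $\TPL$, every team is flat, and we obtain the characterisation that SMK asked for.

\begin{corollary}\label{cor:tpl}
A preferential model for $\TPL$ satisfies System~P if and only if it satisfies \eqref{eq:dia}.
\end{corollary}

For example, SMK separate $\TPL$ from $\PDL$ by the model over one variable in which $\{u,v\}$ is preferred to $\{u\}$ and to $\{v\}$.
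It violates \eqref{eq:tri}.
It satisfies \eqref{eq:dia}, since ruling out either valuation makes the other singleton minimal.

\Par{Inclusion Logic.}
Here $\ucl$ is plain closure under unions.
In injective models, it is enough to consider one competing team.

\begin{theorem}\label{thm:inc}
A preferential model for a union closed team logic satisfies System~P if and only if it satisfies \eqref{eq:diaL}.
For injective models for $\PINC$, the instances of \eqref{eq:diaL} with $|\cT|\leq1$ suffice.
\end{theorem}
\begin{proof}
In a union closed logic, \eqref{eq:triL} holds with $t=s$.
So the first claim follows from Theorem~\ref{thm:main}.

For the second, assume the instances with $|\cT|\leq1$.
Let $\cT$ be arbitrary, $X=\ell(s)=Y\cup Z$ and $s\in\Min(\ucl(\cT,Y,Z))$.
Put $\cA=\ucl(\cT,Y)$.
If $Z=X$, take $Y'=\emptyset$.
Otherwise, let $Y^*$ be the largest subteam of $X$ in $\cA$.
Then $(Y^*,Z)$ is a split of $s$, and $s\in\Min(\ucl(\cT',Y^*,Z))$ for every set $\cT'\subseteq\cA$ of labels.

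Since $Z\neq X$, the instance for $(Y^*,Z)$ and $\cT'=\emptyset$ shows that $Y^*$ labels a state $r$.
If $r\in\Min(\cA)$, take $Y'=Y^*$.
Otherwise, choose $t\prec r$ in $\Min(\cA)$ and put $V=\ell(t)$.
The instance with $\cT'=\{V\}$ gives $X=Y'\cup Z$, where $Y'$ is a union of members of $\mu(\{\emptyset,V,Y^*,V\cup Y^*\})$.
Each member used is a subteam of $X$ in $\cA$, hence a subteam of $Y^*$.
It differs from $Y^*$, because $r$ is the only state with that label and $t\prec r$.
So it is $\emptyset$ or $V$, and $Y'\in\ucl(\mu(\cA))$.
\end{proof}

\section{Complexity of Deciding System~P}\label{sec:compl}

Unlike \eqref{eq:tri}, the conditions \eqref{eq:dia} and \eqref{eq:diaL} quantify over arbitrary sets of valuations or labels.
We show that this cannot be avoided.

Since $N$ now varies, a logic $\Lg$ consists of a team logic $\Lg_N$ for every finite non-empty $N$.
It extends $\PDL$ if every $\Lg_N$ does.
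Let $\sigma$ map $N$ to literals over $M$.
A valuation $v$ over $M$ induces the valuation $v^\sigma\colon p\mapsto v(\sigma(p))$ over $N$, and we extend this notation elementwise to teams and families.

\begin{definition}
A logic $\Lg$ is \emph{closed under substitution of literals} if, for every such $\sigma$ and every $\cA$ definable in $\Lg_N$, the family $\{X\mid X^\sigma\in\cA\}$ is definable in $\Lg_M$.
\end{definition}

Taking these preimages commutes with $\land$ and $\lor$, so the condition need only be checked on atoms.
It holds for $\TPL$.
It holds for $\PDL$ and $\PIND$, whose atoms are unaffected by negating an argument, and for $\PINC$, because preimages of union closed families are union closed.
We make no computability assumption on $\Lg$.

\begin{center}
\begin{tabular}{ll}\toprule
\textsf{\bfseries Problem:}&$\SysP(\Lg)$\\\midrule
\textsf{\bfseries Input:}&A set $N$ and a finite preferential model $\W$ for $\Lg_N$, listed explicitly.\\
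\textsf{\bfseries Question:}&Does $\W$ satisfy System~P?\\\bottomrule
\end{tabular}
\end{center}
Let $\SysP_k(\Lg)$ be the restriction to models whose labels have at most $k$ elements.
We also view an input as a finite structure.
Its elements are the states, the valuations occurring in labels, and the variables.
Its relations are the three sorts, $t\prec s$, $v\in\ell(s)$ and $v(p)=1$.
Condition \eqref{eq:tri} is a first-order sentence about this structure.

\begin{lemma}\label{lem:uniform}
Let $\Lg$ be closed under substitution of literals.
\begin{enumerate}[(a)]
\item If $\Lg$ does not extend $\PDL$, then $\{u,\bar u\}\in\cl(\{u\},\{\bar u\})$ for every $N$ and $u\in\Val$, where $\bar u(p)=1-u(p)$.
\item Let $X=\{v_1,\dots,v_j\}\subseteq\Val$, and identify subteams of $X$ with sets of indices.
Then the operator $\cl$ on subfamilies of $\cP(X)$ depends only on the \emph{type} $\{(v_1(p),\dots,v_j(p))\mid p\in N\}\subseteq\{0,1\}^j$.
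\end{enumerate}
\end{lemma}
\begin{proof}
The preimage of $\cl(\cY^\sigma)$ is definable and includes $\cY$. Hence
\begin{equation}\label{eq:transfer}
V\in\cl(\cY)\ \Longrightarrow\ V^\sigma\in\cl(\cY^\sigma).
\end{equation}
(a) Let $a,b$ be the two valuations over $\{p\}$.
If $\{a,b\}\notin\cl(\{a\},\{b\})$, then $\Lg_{\{p\}}$ defines $\dep p$, and substitution gives all constancy atoms in every $\Lg_M$.
So $\{a,b\}\in\cl(\{a\},\{b\})$.
Now apply \eqref{eq:transfer} with $\sigma(q)=p$ if $u(q)=1$ and $\sigma(q)=\neg p$ otherwise.

(b) If $w_1,\dots,w_j$ over $M$ have the same type, there are maps $\sigma\colon N\to M$ and $\tau\colon M\to N$ with $w_i^\sigma=v_i$ and $v_i^\tau=w_i$ for all $i$.
Apply \eqref{eq:transfer} to both.
\end{proof}

\begin{lemma}\label{lem:upper}
Let $\Lg$ be closed under substitution of literals, and fix $k$.
On models with labels of size at most $k$, condition \eqref{eq:triL} is first-order definable, and $\SysP_k(\Lg)\in\coNP$.
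Moreover, $\SysP(\TPL)$ and $\SysP(\PINC)$ are in $\coNP$.
\end{lemma}
\begin{proof}
There are finitely many types with $j\leq k$.
By Lemma~\ref{lem:uniform}(b), one fixed finite table lists $\cl(Y)$ and $\cl(Y,Z)$ for all subteams $Y,Z$ of all labels.
First-order logic can say that $v_1,\dots,v_j$ enumerate $\ell(s)$ and have a given type, and that $\ell(t)=\{v_i\mid i\in I\}$ for a given $I$.
So it can express \eqref{eq:triL} by going through the table.
In particular, \eqref{eq:triL} can be checked in polynomial time.
For $\TPL$ and $\PINC$ it always holds.

To refute \eqref{eq:diaL}, guess $s$, $Y$, $Z$ and $\cT$.
For a team $X$ and a family $\cY$ of subteams of labels, the largest subteam of $X$ in $\ucl(\cY)$ is
\[X_{\cY}=\bigcup\{V\subseteq X\mid V\in\cl(U)\text{ for some }U\in\cY\}.\]
It is computable in polynomial time, from the table or, for $\TPL$ and $\PINC$, from Example~\ref{ex:ucl}.
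We have $X\in\ucl(\cY)$ if and only if $X_\cY=X$.
Thus we can test the premise of \eqref{eq:diaL} and compute $\cY=\mu(\ucl(\cT,Y))$.
The conclusion holds if and only if $\ell(s)_{\cY}\cup Z=\ell(s)$.
Theorem~\ref{thm:main} now gives membership in $\coNP$.
\end{proof}

A single reduction gives the lower bound for all the logics concerned.

\begin{lemma}\label{lem:lower}
Suppose that $\{u,\bar u\}\in\cl(\{u\},\{\bar u\})$ for all $N$ and $u\in\Val$, and let $k\geq2$.
Then $\SysP_k(\Lg)$ and $\SysP(\Lg)$ are $\coNP$-hard under logspace reductions and are not first-order definable.
\end{lemma}
\begin{proof}
Let $F$ be a CNF with variables $x_1,\dots,x_n$ and clauses $C_1,\dots,C_m$.
Choose valuations $u_0,\dots,u_n$ such that all $u_i$ and $\bar u_i$ are distinct, say by letting $u_i$ be a $1$ followed by $i$ in binary.
Put $u_{x_i}=u_i$ and $u_{\neg x_i}=\bar u_i$.
The model $\W_F$ is as follows.
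\begin{center}
\begin{tabular}{lll}\toprule
State&Label&States below it\\\midrule
$r_\lambda$, for each literal $\lambda$&$\{u_\lambda\}$&none\\
$e$&$\{\bar u_0\}$&none\\
$d_i$, for $1\leq i\leq n$&$\{u_i,\bar u_i\}$&none\\
$c_j$, for $1\leq j\leq m$&$\{u_0\}$&$r_\lambda$ for $\lambda\in C_j$\\
$d_0$&$\{u_0,\bar u_0\}$&$d_1,\dots,d_n$\\\bottomrule
\end{tabular}
\end{center}
This is a strict partial order, and $\W_F$ is computable in logarithmic space.
We claim that $\W_F$ satisfies (Or) if and only if $F$ is unsatisfiable.

Suppose that an assignment satisfies $F$, and let $B$ consist of the $u_\lambda$ for its true literals $\lambda$.
Put $\cA=\cP(B\cup\{u_0\})$ and $\cB=\cP(\{\bar u_0\})$.
No $c_j$ is minimal in $\cA$, so $\cP(B\cup\{\bar u_0\})$ includes $\mu(\cA)$ and $\mu(\cB)$.
It does not contain $\ell(d_0)$.
But $d_0\in\Min(\cA\lor\cB)$, since $B$ includes no pair $\{u_i,\bar u_i\}$.
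Hence (Or) fails.

Now suppose that $F$ is unsatisfiable.
Let $\varphi\nm\gamma$ and $\psi\nm\gamma$ hold in $\W_F$, and let $s\in\Min(\md{\varphi\lor\psi})$.
If $\ell(s)$ satisfies a disjunct, then $s$ is minimal for that disjunct, so $\ell(s)\models\gamma$.
Otherwise $s=d_i$ for some $i\geq0$, and each of $\{u_i\}$ and $\{\bar u_i\}$ satisfies a disjunct.
By the hypothesis on $\Lg$, it suffices to show that both singletons satisfy $\gamma$.
This is clear for a singleton that labels a state with nothing below it.
The only remaining case is $\{u_0\}$, with $s=d_0$.
Say $\{u_0\}\models\varphi$, and put
\[\Lambda=\{\lambda\mid\{u_\lambda\}\models\varphi\}.\]
If $\Lambda$ contained both $x_h$ and $\neg x_h$, the hypothesis would give $\ell(d_h)\models\varphi$, contradicting the minimality of $d_0$.
So some assignment makes all of $\Lambda$ true.
It falsifies some clause $C_j$, whence $C_j\cap\Lambda=\emptyset$.
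Then $c_j\in\Min(\md\varphi)$, and so $\{u_0\}\models\gamma$.
This proves the claim and $\coNP$-hardness.

For undefinability, let $z\in\{0,1\}^{n-1}$.
Let $F_z$ have the unit clauses $\neg x_1$ and $x_n$ and, for each $i<n$, two clauses expressing $x_{i+1}\leftrightarrow x_i$ if $z_i=0$ and $x_{i+1}\leftrightarrow\neg x_i$ if $z_i=1$.
Then $\W_{F_z}$ satisfies System~P if and only if $z$ has an even number of ones.
The universe of $\W_{F_z}$ has size $O(n)$ and depends only on $n$, and each atomic fact depends on at most one bit of $z$.
A first-order definition would therefore yield constant-depth polynomial-size circuits for parity.
No such circuits exist (Furst, Saxe and Sipser 1984).
\end{proof}

\begin{theorem}\label{thm:dich}
Let $\Lg$ be closed under substitution of literals, and let $k\geq2$.
\begin{enumerate}[(a)]
\item If $\Lg$ extends $\PDL$, then $\SysP_k(\Lg)$ is first-order definable, and hence in $\mathsf{AC}^0$.
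\item Otherwise, $\SysP_k(\Lg)$ is $\coNP$-complete and not first-order definable.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (a) follows from Theorem~\ref{thm:star} and Lemma~\ref{lem:upper}.
Part (b) follows from Lemmas~\ref{lem:uniform}(a), \ref{lem:upper} and~\ref{lem:lower}.
\end{proof}

The model $\W_F$ repeats the label $\{u_0\}$.
When repetitions are forbidden, the problem stays hard for $\TPL$ but becomes tractable for the more expressive logic $\PINC$.

\begin{theorem}\label{thm:concrete}
The problems $\SysP(\TPL)$ and $\SysP(\PINC)$ are $\coNP$-complete and not first-order definable.
On injective models, $\SysP(\TPL)$ remains $\coNP$-complete, whereas $\SysP(\PINC)$ is in $\mathsf P$.
\end{theorem}
\begin{proof}
Both logics are union closed, so the first claim follows from Lemmas~\ref{lem:upper} and~\ref{lem:lower}.

[\emph{Injective models for $\TPL$.}]
Let $F$ be as above, with $n\geq1$.
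Take a set $U$ of distinct valuations $v$, $y_0,\dots,y_m$, and $u_\lambda$ for each literal $\lambda$.
We identify states with their labels.
The states $\{y_j\}$, $\{u_\lambda\}$ and $\{v,u_{x_i},u_{\neg x_i}\}$ have nothing below them.
The other states, and the whole order, are given by
\[\{y_0\}\prec\{v\},\qquad\{y_j\}\prec\{v,y_{j-1}\},\qquad\{u_\lambda\}\prec\{v,y_{j-1},y_j\}\qquad(1\leq j\leq m,\ \lambda\in C_j).\]
With $c$ as in the proof of Theorem~\ref{thm:single}, we have $(A\cap U)\setminus\{v\}\subseteq c(A)\subseteq A\cap U$.
For $v\in A$, we have $v\notin c(A)$ if and only if $A$ contains all $y_j$ and the set $\{\lambda\mid u_\lambda\in A\}$ is consistent and meets every clause.
If $F$ is unsatisfiable, then $c(A)=A\cap U$ for all $A$, so \eqref{eq:dia} holds.
If $F$ is satisfiable, then $v\in B\setminus c(B)$ for some $B\subseteq U$, while $v\in c(U)$.
So \eqref{eq:alpha} fails, and with it \eqref{eq:dia}.
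Corollary~\ref{cor:tpl} gives hardness.

[\emph{Injective models for $\PINC$.}]
By Theorem~\ref{thm:inc}, we must check \eqref{eq:diaL} for $|\cT|\leq1$.
Each instance takes polynomial time, so it remains to bound the number of splits.
A state above a state labelled $\emptyset$ never meets the premise and can be skipped.
Let $s$ be any other state, and let $X=\ell(s)$.
If $2^{|X|-1}-1>|\cS|$, then $X$ has a partition into non-empty parts $Y,Z$, neither of which is a label.
Then $s$ is minimal in $\{\emptyset,Y,Z,X\}$ and \eqref{eq:diaL} fails for $\cT=\emptyset$, so we reject.
Otherwise $s$ has $3^{|X|}\leq(2|\cS|+2)^2$ splits, and we check them all.
\end{proof}

\section{Conclusion}

In every team logic, a preferential model satisfies System~P exactly when it has the splitting property and the replacement property.
The expressibility of constancy decides whether the splitting property alone is enough, and whether \eqref{eq:star} is necessary.
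For logics closed under substitution of literals and teams of size at most a fixed $k\geq2$, it also decides whether System~P is first-order definable or $\coNP$-complete.

Our proofs use the empty team property and the finiteness of $N$.
They do not cover logics with the non-emptiness atom or with Boolean negation, where a disjunct need not entail the disjunction.
It also remains open to classify the complexity on injective models for all logics.
By Theorem~\ref{thm:concrete}, constancy is not the dividing line there unless $\mathsf P=\mathsf{NP}$.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\small
\item Aziz, H.; Brill, M.; and Harrenstein, P. 2013. Testing substitutability of weak preferences. \emph{Math. Soc. Sci.} 66(1):91--94.
\item Furst, M.; Saxe, J.~B.; and Sipser, M. 1984. Parity, circuits, and the polynomial-time hierarchy. \emph{Math. Syst. Theory} 17:13--27.
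\item Gabbay, D.~M., and Schlechta, K. 2009. Roadmap for preferential logics. \emph{J. Appl. Non-Class. Log.} 19(1). arXiv:0808.3073.
\item Hatfield, J.~W.; Immorlica, N.; and Kominers, S.~D. 2012. Testing substitutability. \emph{Games Econ. Behav.} 75(2):639--645.
\item Kontinen, J.; Meier, A.; and Sauerwald, K. 2026. Representation theorems for cumulative propositional dependence logics. arXiv:2602.21360.
\item Kraus, S.; Lehmann, D.; and Magidor, M. 1990. Nonmonotonic reasoning, preferential models and cumulative logics. \emph{Artif. Intell.} 44(1--2):167--207.
\item Lehmann, D. 2001. Nonmonotonic logics and semantics. \emph{J. Log. Comput.} 11(2):229--256.
\item Sauerwald, K., and Kontinen, J. 2024. A primer for preferential non-monotonic propositional team logics. arXiv:2405.06973.
\item Sauerwald, K.; Meier, A.; and Kontinen, J. 2025. On the complexity and properties of preferential propositional dependence logic. In \emph{Proc. KR 2025}, 523--533. arXiv:2505.08522.
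\item Sen, A.~K. 1971. Choice functions and revealed preference. \emph{Rev. Econ. Stud.} 38(3):307--317.
\item V\"a\"an\"anen, J. 2007. \emph{Dependence Logic}. Cambridge University Press.
\item Yang, F. 2022. Propositional union closed team logics. \emph{Ann. Pure Appl. Logic} 173(6):103102.
\item Yang, F., and V\"a\"an\"anen, J. 2016. Propositional logics of dependence. \emph{Ann. Pure Appl. Logic} 167(7):557--589.
\end{list}

\end{document}
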